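# Beyond regular priors: the best robust mechanism for binary databases, and its price

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny, Chatzikokolakis and Palamidessi showed that the tight-constraints mechanism, when it exists, is optimal for a whole region of priors, which they call regular. We determine how far this result can be improved for databases of $u$ binary records, under pure $\epsilon$-differential privacy, when utility is the probability of guessing the database. In this setting their mechanism is randomized response.

We prove that it is optimal for *every* prior among the mechanisms that add data-independent noise modulo 2. On every region of priors closed under relabelling the values of records, it has the best worst-case approximation ratio among *all* private mechanisms. This identifies the largest such region with a robust optimal mechanism.

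We then consider the priors that vary by a factor of at most $e^\beta$ between adjacent databases, where $0<\beta\le\epsilon$. They admit a robust optimal mechanism exactly when $\tanh(\beta/2)\le\tanh^u(\epsilon/2)$. Their best approximation ratio is exponential in $u$, with an exponent asymptotic to $\beta/2$ as $\epsilon\to0$. Their best utility decays as $\exp(-\Theta(u\,e^{-\epsilon-\beta/2}))$ for large $u$. An exponential loss persists even if doubly exponentially many mechanisms are available.

## 1 Prologue

This paper starts from a question at the end of [1]. That work regards a private mechanism as a channel matrix, and uses linear algebra to find a polytope of priors on which one matrix is optimal. It closes by asking how much this matrix loses outside the polytope, and whether it stays nearly optimal on a larger class. For binary databases we find that it can lose a great deal, even on priors that vary very slowly, and that no other matrix loses less in the worst case.

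## 2 Introduction

Differential privacy [2] limits the influence of each record on the output of a mechanism. The utility of that output depends on the prior of the user, which the designer seldom knows. One therefore looks for a *robust* mechanism, which serves many priors at once.

Ghosh et al. [3] showed that a counting query has a mechanism that is optimal for all priors. Brenner and Nissim [4] showed that this is essentially the only such query, and proposed to study approximate optimality. ElSalamouny et al. [1] restricted the priors instead. For the binary gain function, which rewards only an exact guess, they proved that their *tight-constraints mechanism* is optimal for all *regular* priors. They also showed that regular priors are smooth, in the sense that nearby secrets have similar probabilities, and noted that the converse fails.

Their result might be improved in three ways: by choosing a better mechanism, by extending the guarantee approximately to smooth priors, or by covering the smooth priors with a moderate number of regions. We prove limits to all three. We work on the domain of databases, which [1] uses to bound leakage, with binary records and the binary gain. The tight-constraints mechanism $T$ is then randomized response [5], applied to each record.

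Several optimality properties of $T$ are known. It attains the min-entropy leakage bound for the uniform prior [6], and for that prior it stochastically maximizes the number of correctly guessed records [7]. The result of [1] covers the regular priors. For arbitrary priors, the closest result we know is due to Kairouz et al. [8]: $T$ is optimal among the protocols in which each bit is held by a separate party. Every such protocol is a post-processing of $T$. The mechanisms considered here see the whole database, and need not be. Universal optimality for general metrics is studied in [9]. Zhang [10] computes exact competitive ratios in the local model, where all secrets are adjacent and the decision problem is unknown.

**Contributions.** Call a region of priors *symmetric* if it is closed under exchanging the values 0 and 1 of any record.

- For every prior, we show that no private mechanism beats $T$ on average over these exchanges (Theorem 2). Hence $T$ is universally optimal among additive mechanisms, and it is exactly the best robust mechanism for every symmetric region. The theorem fails for every larger alphabet.
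- We find the largest symmetric region that admits a robust optimal mechanism. Its $\epsilon$-smooth members are precisely the regular priors (Theorem 3). We also find the exact degree of smoothness that forces regularity (Theorem 4).
- We bound the utility for all smooth priors (Theorem 5), and give matching constructions (Theorem 7). For large $\epsilon$, about $e^{\epsilon}$ records can be guessed together with constant probability under a regular prior. Under an $\epsilon$-smooth prior, Bayes' rule allows about $e^{2\epsilon}$. We show that the true order is $e^{3\epsilon/2}$.
- We show that doubly exponentially many regions, symmetric or not, are needed to serve the smooth priors, even approximately (Theorem 6).

**Plan of the paper.** Section 3 fixes the model. Section 4 proves the optimality of $T$, and Section 5 derives the largest robust region. Sections 6 and 7 bound the loss outside this region. Section 8 gives a numerical instance, and Section 9 lists what remains open.

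## 3 Preliminaries

In this section we fix the notation, recall what we need from [1], and record two elementary lemmas.

### 3.1 Differential privacy and smoothness

The set of databases is $\mathcal V=\{0,1\}^u$, with $u\ge1$. We write $+$ for addition modulo 2, $d$ for the Hamming distance, and $|x|$ for $d(x,0)$. Throughout, $0<\beta\le\epsilon$ and

$$a=e^{-\epsilon},\qquad b=e^{-\beta},\qquad \rho=\frac{1-a}{1+a}=\tanh(\epsilon/2),\qquad w=(1+a)^{-u}.$$

**Definition 1 (smoothness).** A vector $f\ge0$ indexed by $\mathcal V$ is *$\beta$-smooth* iff $f_y\ge e^{-\beta d(x,y)}f_x$ for all $x,y$. The region of $\beta$-smooth priors is denoted by $\Pi_\beta$.

It suffices to check this condition on adjacent databases. Smooth priors are also known as strong Santha–Vazirani sources; see [11] for their role in privacy.

A *mechanism* is a stochastic matrix $K=(k_{xz})$, with rows indexed by $\mathcal V$ and finitely many columns. It is $\epsilon$-differentially private, or simply *private*, iff each column is $\epsilon$-smooth.

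### 3.2 Utility model

With the binary gain and the best remap, the utility of $K$ for a prior $\pi$ is

$$\mathcal U(K,\pi)=\sum_z\max_x\pi_xk_{xz}.$$

The min-entropy leakage [12] is $\log_2(\mathcal U(K,\pi)/\max_x\pi_x)$, so our results also apply to leakage.

We use the same formula for any non-negative vector in place of $\pi$, and for stochastic matrices on other domains. It is monotone and homogeneous in the vector, and post-processing does not increase it. We write $\mathcal U^*(\pi)$ for its maximum over private mechanisms.

**Definition 2 (price of a region).** The *price* of a region $\Pi$ of priors is

$$\inf_{K\text{ private}}\ \sup_{\pi\in\Pi}\ \frac{\mathcal U^*(\pi)}{\mathcal U(K,\pi)}.$$

A private $K$ for which the supremum is 1 is a *robust optimal mechanism* for $\Pi$.

### 3.3 Regular priors

For real $t$, let $\Phi_t$ be the matrix with entries $t^{d(x,y)}$. It is the $u$-th tensor power of $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$, so

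$$\Phi_a^{-1}=(1-a^2)^{-u}\,\Phi_{-a},\qquad \Phi_t^2=(1+t^2)^u\,\Phi_{2t/(1+t^2)}.\tag{1}$$

A prior is *regular* iff it equals $\mu\Phi_a$ for some $\mu\ge0$. The tight-constraints mechanism is $T=w\Phi_a$. It flips each record independently with probability $a/(1+a)$.

**Theorem 1 ([1]).** *Every regular prior $\pi$ is $\epsilon$-smooth and satisfies $\mathcal U^*(\pi)=\mathcal U(T,\pi)=w$.*

### 3.4 Envelopes and packings

The *envelope* of $f\ge0$ is the vector $\hat f_y=\max_xf_xa^{d(x,y)}$. It is $\epsilon$-smooth and satisfies $\hat f\ge f$, with equality when $f$ is $\epsilon$-smooth.

**Lemma 1.** *We have $\mathcal U(T,f)=w\|\hat f\|_1$. For every private $K$ we have $\mathcal U(K,\hat f)=\mathcal U(K,f)$.*

*Proof.* The first claim restates the definitions. For the second, privacy gives $\hat f_yk_{yz}=\max_xf_xa^{d(x,y)}k_{yz}\le\max_xf_xk_{xz}$. The opposite inequality follows from $\hat f\ge f$. □

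In particular, the region of all priors has the same price as $\Pi_\epsilon$.

A *packing* is a vector $v\ge0$ with $\Phi_av\le\mathbf 1$. The first half of the next lemma is the usual packing argument [1, 13]. The second half uses the familiar device of a failure output.

**Lemma 2.** *Let $f\ge0$. For every private $K$ there is a packing $v$ with $\mathcal U(K,f)=\langle f,v\rangle$. Conversely, every packing $v$ satisfies $\mathcal U^*(f)\ge\frac12\langle f,v\rangle$.*

*Proof.* Compose $K$ with its best remap, and let $v$ be the diagonal of the resulting private matrix $H$. Then $\mathcal U(K,f)=\langle f,v\rangle$, and $\sum_za^{d(x,z)}v_z\le\sum_zh_{xz}=1$.

Given a packing $v$, put $k_{xz}=\frac12v_za^{d(x,z)}$ for $z\in\mathcal V$. These columns are $\epsilon$-smooth, and so is their sum $F$, which is at most $\frac12$. Complete the matrix with the column $1-F$. For adjacent $x,y$ we have

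$$F_y-aF_x\le(1-a^2)F_y\le1-a,$$

that is, $1-F_y\ge a(1-F_x)$. So the mechanism is private, and guessing its output gives utility at least $\frac12\langle f,v\rangle$. □

## 4 The best robust mechanism

In this section we compare $T$ with an arbitrary private mechanism, under an arbitrary prior.

### 4.1 An inequality for max-convolutions

The comparison rests on a fact about two bits. Let $P$ and $Q$ be the following mechanisms on $\{0,1\}^2$. The mechanism $P$ reports the sum of the two bits, and $Q$ reports both bits. Each reported bit is flipped independently with probability $a/(1+a)$.

**Lemma 3.** *For every $W\ge0$ on $\{0,1\}^2$ we have $\mathcal U(P,W)\le\mathcal U(Q,W)$.*

*Proof.* Choose a point of largest weight in $\{00,11\}$, and one in $\{01,10\}$. Let $W'$ agree with $W$ on these two points and vanish elsewhere. The rows of $P$ depend only on the sum, so $\mathcal U(P,W)=\mathcal U(P,W')$.

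The two chosen points differ in exactly one bit. On these two inputs, the report of that bit by $Q$, complemented if necessary, is distributed as the output of $P$. Hence $\mathcal U(P,W')\le\mathcal U(Q,W')\le\mathcal U(Q,W)$. □

Define the *max-convolution* of $f,g\ge0$ by $(f\star g)_s=\max_xf_{x+s}\,g_x$. We now apply Lemma 3 one coordinate at a time. This scheme is borrowed from the proof of the contraction principle for Rademacher averages [14].

**Proposition 1 (submultiplicativity).** *For all $f,g\ge0$ on $\mathcal V$,*

$$\mathcal U(T,f\star g)\le\mathcal U(T,f)\;\mathcal U(T,g).$$

*Proof.* Put $F(x,y)=f_xg_y$ on $\mathcal V\times\mathcal V$. For $0\le j\le u$, let $H_j$ act independently on the pairs $(x_i,y_i)$, by $Q$ for $i\le j$ and by $P$ for $i>j$.

The mechanism $H_0$ applies $T$ to $x+y$, so $\mathcal U(H_0,F)=\mathcal U(T,f\star g)$. The mechanism $H_u$ applies $T$ separately to $x$ and $y$, so $\mathcal U(H_u,F)=\mathcal U(T,f)\,\mathcal U(T,g)$.

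Fix $j\ge1$, and write an input as $(p,q)$, where $p=(x_j,y_j)$ and $q$ collects the other pairs. Both $H_{j-1}$ and $H_j$ act on $q$ by the same matrix $N$. For each output $o$ of $N$, put $W_o(p)=\max_qF(p,q)N_{qo}$. By Lemma 3,

$$\mathcal U(H_{j-1},F)=\sum_o\mathcal U(P,W_o)\le\sum_o\mathcal U(Q,W_o)=\mathcal U(H_j,F).$$

Chaining these inequalities gives the claim. □

### 4.2 Symmetric regions

For $s\in\mathcal V$, the *shift* $\pi^s$ is defined by $\pi^s_x=\pi_{x+s}$. It exchanges the two values of each record $i$ with $s_i=1$. A region is *symmetric* iff it is closed under shifts. Examples are the regular priors, $\Pi_\beta$, the product priors, the Markov chains, and the set of all priors. Both $\mathcal U^*(\pi)$ and $\mathcal U(T,\pi)$ are invariant under shifts.

**Theorem 2 (optimality on average).** *For every private mechanism $K$ and every prior $\pi$,*

$$2^{-u}\sum_{s\in\mathcal V}\mathcal U(K,\pi^s)\le\mathcal U(T,\pi).$$

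*Proof.* Let $k_z$ denote column $z$ of $K$. By definition, $\sum_s\mathcal U(K,\pi^s)=\sum_z\|\pi\star k_z\|_1$. Since $k_z$ is $\epsilon$-smooth, Lemma 1 and Proposition 1 give

$$w\|\pi\star k_z\|_1\le\mathcal U(T,\pi\star k_z)\le\mathcal U(T,\pi)\,\mathcal U(T,k_z)=\mathcal U(T,\pi)\,w\|k_z\|_1.$$

Divide by $w$, sum over $z$, and use $\sum_z\|k_z\|_1=2^u$. □

A mechanism is *additive* iff it reports $x+n$, where the noise $n\in\mathcal V$ is independent of $x$. The bits of $n$ may be correlated. The utility of such a mechanism is invariant under shifts, which gives the following.

**Corollary 1 (universal optimality).** *For every prior, $T$ has the largest utility among the private additive mechanisms.*

The second consequence places no restriction on the mechanism.

**Corollary 2 (best robust mechanism).** *The price of every symmetric region is attained by $T$.*

*Proof.* Let $K$ be private and let $\pi$ be in the region. By Theorem 2, some shift satisfies $\mathcal U(K,\pi^s)\le\mathcal U(T,\pi)$. This shift is in the region, and $\mathcal U^*(\pi^s)=\mathcal U^*(\pi)$. So the ratio of $K$ at $\pi^s$ is at least the ratio of $T$ at $\pi$. □

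Corollary 1 does not come from post-processing. Take noise proportional to 1 on vectors of even weight and to $a$ on the others. Under the uniform prior, this private mechanism reveals the parity of the database with probability $(1+\rho)/2$, whereas $T$ achieves only $(1+\rho^u)/2$. Thus the corollary does not extend to all gain functions. It does not extend to larger alphabets either.

*Example 1.* Take two records with values in $\mathbb Z_q$, where $q\ge3$, and the uniform prior on $\{00,01,11\}$. There are $4q-7$ databases at distance 1 from this set, and $(q-2)^2$ at distance 2. So the tight-constraints mechanism has utility

$$\frac{3+(4q-7)a+(q-2)^2a^2}{3(1+(q-1)a)^2}.$$

Now add noise modulo $q$, with probability proportional to 1 if $n_1+n_2=0$ and to $a$ otherwise. This mechanism is private, and its utility is $\frac{3+(q-3)a}{3(1+(q-1)a)}$. This exceeds the previous value by $\frac{a(1-a)}{3(1+(q-1)a)^2}$.

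## 5 The largest robust region

In this section we show that the regular region of [1] is, up to envelopes, the largest symmetric region with a robust optimal mechanism. Let

$$\Pi^*=\{\pi:\ \hat\pi\,\Phi_a^{-1}\ge0\}.$$

This region is symmetric, and its $\epsilon$-smooth members are exactly the regular priors.

**Theorem 3 (maximality).** *A symmetric region admits a robust optimal mechanism iff it is contained in $\Pi^*$.*

*Proof.* By Corollary 2, it is enough to show that $T$ is optimal for $\pi$ iff $\pi\in\Pi^*$. If $\pi\in\Pi^*$, then $\hat\pi$ is a multiple of a regular prior, and $T$ is optimal by Theorem 1 and Lemma 1.

Otherwise $\mu=\hat\pi\Phi_a^{-1}$ has an entry $\mu_y<0$. Let $\xi$ be column $y$ of $\Phi_a^{-1}$, and let $\bar y$ be the complement of $y$. For $\eta>0$ define

$$k_{xz}=(w-\eta\xi_z)\,a^{d(x,z)}+\eta\,[x=y\text{ and }z=\bar y].$$

Since $(\Phi_a\xi)_x=[x=y]$, every row sums to 1. For small $\eta$ all the coefficients $w-\eta\xi_z$ exceed $w/2$, so the columns other than $\bar y$ are $\epsilon$-smooth.

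In column $\bar y$, before the last term is added, the entry at $y$ is $a$ times the common value at the neighbours of $y$. A small increase of this entry preserves smoothness. Hence $K$ is private for small $\eta$, and

$$\mathcal U(K,\pi)=\mathcal U(K,\hat\pi)\ge\sum_z\hat\pi_zk_{zz}=w\|\hat\pi\|_1-\eta\mu_y>\mathcal U(T,\pi).\qquad\square$$

We next ask how smooth a prior must be in order to be regular. Let $E_u$ and $O_u$ be the sums of $a^{|x|}$ over the vectors of even and of odd weight. By the binomial theorem,

$$E_u=(1+a)^u\,\frac{1+\rho^u}2,\qquad O_u=(1+a)^u\,\frac{1-\rho^u}2.\tag{2}$$

**Theorem 4 (exact threshold).** *For $0<\beta\le\epsilon$ the following are equivalent.*

1. *$\Pi_\beta$ admits a robust optimal mechanism.*
2. *Every $\beta$-smooth prior is regular.*
3. *$\tanh(\beta/2)\le\tanh^u(\epsilon/2)$.*

*Proof.* The first two statements are equivalent by Theorem 3. By Eq. (1) and the symmetry of $\Pi_\beta$, the second says that

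$$S(\pi):=\sum_x(-a)^{|x|}\pi_x\ge0\qquad\text{for all }\pi\in\Pi_\beta.$$

By Eq. (2), the third says that $bE_u\ge O_u$.

Take $\pi$ proportional to $b$ on even vectors and to 1 on odd vectors. Then $S(\pi)$ is a positive multiple of $bE_u-O_u$. So the second statement implies the third.

For the converse, consider $u$ independent bits, each equal to 1 with probability $a/(1+a)$. Let $X$ and $Y$ have this law conditioned on even and on odd weight, respectively. We couple them so that $d(X,Y)=1$.

Generate their bits from left to right, independently and each from its own conditional law, until they first disagree. This must happen, because their parities differ. At that point the two prefixes have opposite parities, so the two suffixes are conditioned on the same parity. The suffixes therefore have the same law, and we take them equal.

For $\pi\in\Pi_\beta$ we now have $\pi_X\ge b\,\pi_Y$. Hence

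$$S(\pi)=E_u\,\mathbb E[\pi_X]-O_u\,\mathbb E[\pi_Y]\ge(bE_u-O_u)\,\mathbb E[\pi_Y]\ge0.\qquad\square$$

Thus, for fixed $\epsilon$, the largest admissible $\beta$ is exponentially small in the number of records.

## 6 An upper bound for the utility under smooth priors

In this section we replace the bound $w$ of Theorem 1 by one that holds on all of $\Pi_\beta$.

A first bound follows from Bayes' rule, as in [7, 11]. Every posterior is $(\epsilon+\beta)$-smooth, so none of its entries exceeds $(1+ab)^{-u}$, and neither does the utility. We improve on this by taking square roots of both the prior and the privacy-constraints matrix. The quantity $2t/(1+t^2)$ that appears below is the Bhattacharyya coefficient of a binary symmetric channel with error odds $t^2$.

**Theorem 5 (utility upper bound).** *Let $\pi\in\Pi_\beta$, and let $0<t<1$ satisfy $2t/(1+t^2)\le a$. Then*

$$\mathcal U^*(\pi)\le\left(\frac{1+t^2}{(1+t\sqrt b)^2}\right)^{u}.$$

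*Proof.* By Lemma 2, $U:=\mathcal U^*(\pi)$ equals $\langle\pi,v\rangle$ for some packing $v$. Put $f_x=\sqrt{\pi_x}$ and $g_x=f_xv_x$. Then $\|f\|_2=1$ and $\langle f,g\rangle=U$.

From $f_xf_y\le(\pi_x+\pi_y)/2$ and the symmetry of $\Phi_a$ we get

$$\langle g,\Phi_ag\rangle\le\sum_x\pi_xv_x(\Phi_av)_x\le U.$$

Since $g\ge0$, Eq. (1) and the condition on $t$ then give $\|\Phi_tg\|_2^2\le(1+t^2)^u\,U$.

Smoothness gives $f_y\ge b^{d(x,y)/2}f_x$, and so $\Phi_tf\ge(1+t\sqrt b)^uf$ entrywise. By the Cauchy–Schwarz inequality,

$$(1+t\sqrt b)^u\,U\le\langle\Phi_tf,g\rangle=\langle f,\Phi_tg\rangle\le(1+t^2)^{u/2}\sqrt U.$$

Solving for $U$ completes the proof. □

If $2t/(1+t^2)=a$, the bound tends to $w$ as $\beta\to0$. Another convenient choice is $t=a/2$. Using $y-y^2/2\le\ln(1+y)\le y$ and $a\le\sqrt b\le1$, it gives

$$\mathcal U^*(\pi)\le\exp\!\big(-u(a\sqrt b-a^2/2)\big)\le\exp\!\big(-\tfrac12\,u\,e^{-\epsilon-\beta/2}\big).\tag{3}$$

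## 7 Lower bounds and the price of robustness

In this section we construct two families of smooth priors on which a tailored mechanism does much better than $T$. The first is suited to large $\epsilon$, and the second to small $\epsilon$.

### 7.1 Parity priors

**Proposition 2.** *On $m$ records there are a $\beta$-smooth prior $\pi$ and a packing $v$ with*

$$\langle\pi,v\rangle=\frac1{(1+b)E_m}.$$

*For $m=\lceil\sqrt{2b}/a\rceil$, this value is at least $\exp(-\sqrt2\,m\,e^{-\epsilon-\beta/2})$.*

*Proof.* Let $\pi$ be proportional to 1 on even vectors and to $b$ on odd vectors. Let $v$ equal $1/E_m$ on even vectors and 0 on odd vectors. Then $\Phi_av$ equals 1 on even vectors and $O_m/E_m\le1$ on odd vectors. The even vectors have total probability $1/(1+b)$, which gives the formula.

Every set of $2j$ records is a union of $j$ disjoint pairs, so $E_m\le(1+a^2)^{\binom m2}$. Therefore

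$$\frac1m\ln\big((1+b)E_m\big)\le\frac bm+\frac{(m-1)a^2}2.$$

For the stated $m$, each of the two terms is at most $a\sqrt{b/2}$. □

Tensor products preserve both $\beta$-smoothness and packings. So, whenever $u$ is a multiple of this $m$, Lemma 2 yields a prior $\pi\in\Pi_\beta$ with

$$\mathcal U^*(\pi)\ge\tfrac12\exp\!\big(-\sqrt2\,u\,e^{-\epsilon-\beta/2}\big).\tag{4}$$

### 7.2 Random codes against many mechanisms

The second construction is a random coding argument, and it defeats a large family of mechanisms at once. We use the concentration inequality of Boucheron, Lugosi and Massart for self-bounding functions.

**Lemma 4 ([15]).** *Let $F\ge0$ be a function of independent variables $c_1,\dots,c_M$. Suppose there are functions $F_i$, not depending on $c_i$, with $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$. Then for $\gamma>0$,*

$$\Pr[F\ge\mathbb EF+\gamma]\le\exp\!\Big(-\frac{\gamma^2}{2\,\mathbb EF+2\gamma/3}\Big).$$

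Let $h$ be the binary entropy in nats, and put $p=a/(1+a)$. Define $\delta\in(0,\frac12)$ and $\kappa>0$ by

$$h(\delta)=\ln(1+a),\qquad \kappa=\ln2-h(p).$$

The constant $\kappa$ is the Shannon capacity of randomized response on one bit. Since $h(p)=\ln(1+a)+\epsilon p$, we have $\delta<p$.

**Theorem 6 (many mechanisms).** *For every family of at most $\exp(e^{\kappa u})$ private mechanisms, there is a prior $\pi\in\Pi_\beta$ such that every $K$ in the family satisfies*

$$\frac{\mathcal U^*(\pi)}{\mathcal U(K,\pi)}\ge\frac{e^{\beta\delta u}}{24(u+2)}.$$

*Proof.* Put $A=2^uw$, $M=\lfloor A\rfloor$ and $L=A\,a^{\delta u}$. Since $A>1$, we have $M\ge A/2$. Since $\delta<p$, we have $L\ge e^{\kappa u}>1$. Draw $c_1,\dots,c_M$ independently and uniformly from $\mathcal V$. Let $C$ be the set of these points, and $\mathbf 1_C$ its indicator.

*The code gives a packing.* For fixed $x$, the sum $S_x=\sum_ia^{d(x,c_i)}$ has independent terms in $[0,1]$ and mean $M/A\le1$. As $e^y\le1+(e-1)y$ on $[0,1]$, we get $\mathbb E\,e^{S_x}\le e^{e-1}$. By Markov's inequality and a union bound, the probability that some $S_x$ exceeds $u+2$ is at most $2^ue^{e-3-u}<0.6$. Outside this event, placing mass $1/(u+2)$ on each $c_i$, with multiplicity, gives a packing $v$.

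*The mechanism $T$ decodes the code poorly.* Put $\lambda=\delta/(1-\delta)$, so that $\lambda\le a$. Then

$$\sum_{j\le\delta u}\binom uja^j\le(a/\lambda)^{\delta u}(1+\lambda)^u=a^{\delta u}e^{uh(\delta)}=a^{\delta u}/w.$$

We split the databases according to whether $d(x,C)>\delta u$. For every outcome of $C$, this gives

$$\mathcal U(T,\mathbf 1_C)=w\sum_xa^{d(x,C)}\le A\,a^{\delta u}+M\,a^{\delta u}\le2L.$$

*So does every mechanism in the family.* Fix a private $K$, and put $F=\mathcal U(K,\mathbf 1_C)=\sum_z\max_ik_{c_iz}$. The law of $C$ is invariant under shifts, so Theorem 2 gives $\mathbb EF\le2L$.

Let $F_i$ be the same sum with $c_i$ omitted, an empty maximum being 0. Then $0\le F-F_i\le\sum_zk_{c_iz}=1$. In each column, at most one omission lowers the maximum, so $\sum_i(F-F_i)\le F$. Lemma 4 with $\gamma=4L$ gives $\Pr[F\ge6L]\le e^{-2.4L}$.

The family has at most $e^L$ members, so the probability that $F\ge6L$ for one of them is at most $e^{-1.4L}<0.25$. We can therefore fix $C$ so that $v$ is a packing and $\mathcal U(K,\mathbf 1_C)\le6L$ throughout the family.

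*The prior.* Let $\pi$ be proportional to $f_x=b^{d(x,C)}$, which is $\beta$-smooth. By Lemma 2,

$$\mathcal U^*(f)\ge\frac M{2(u+2)}\ge\frac A{4(u+2)}.$$

Put $\theta=\beta/\epsilon$, and let $\psi$ be the envelope of $\mathbf 1_C$. Then $f_xk_{xz}=(\psi_xk_{xz})^\theta k_{xz}^{1-\theta}$. Theorem 2 for the uniform prior gives $\mathcal U(K,\mathbf 1)\le A$. By Hölder's inequality and Lemma 1, every $K$ in the family satisfies

$$\mathcal U(K,f)\le\mathcal U(K,\psi)^\theta\,\mathcal U(K,\mathbf 1)^{1-\theta}\le(6L)^\theta A^{1-\theta}\le6A\,e^{-\beta\delta u}.$$

Dividing the last two displays proves the theorem. □

Hence, for fixed $\beta,\epsilon$ and large $u$, more than $\exp(e^{\kappa u})$ regions are needed to cover $\Pi_\beta$, even if each region may have any fixed price.

A doubly exponential number also suffices. Scale a prior in $\Pi_\beta$ so that its maximum is 1, and round each entry up to a power of $e$. This produces at most $(\beta u+1)^{2^u}$ vectors. A mechanism that is optimal for the rounded vector is within a factor $e$ of optimal for the prior.

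### 7.3 The price of the smooth priors

Let $R_u$ be the price of $\Pi_\beta$ on $u$ records. By Lemma 1, $T$ has utility $w$ throughout this region. So Corollary 2 gives the identity

$$R_u=(1+e^{-\epsilon})^u\max_{\pi\in\Pi_\beta}\mathcal U^*(\pi).\tag{5}$$

In words, the price is exactly the factor by which the bound of [1] fails on smooth priors.

**Theorem 7 (price of robustness).** *For all $0<\beta\le\epsilon$, the limit $r=\lim_{u\to\infty}\frac1u\ln R_u$ exists and is positive. It satisfies*

$$(1-\sqrt\epsilon)\,\frac\beta2\ \le\ r\ \le\ \frac\beta2\tag{6}$$

*and*

$$\tfrac12\,e^{-\epsilon-\beta/2}\ \le\ \ln(1+e^{-\epsilon})-r\ \le\ \sqrt2\,e^{-\epsilon-\beta/2}.\tag{7}$$

*Proof.* Let $G_u$ be the maximum of $(1+a)^u\langle\pi,v\rangle$ over $\beta$-smooth priors and packings on $u$ records. Lemma 2 and Eq. (5) give $G_u/2\le R_u\le G_u$. Tensor products give $G_{u+u'}\ge G_uG_{u'}$. By Fekete's lemma, $r$ exists and equals $\sup_m\frac1m\ln G_m$.

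By Proposition 2 and Eq. (2), $G_m\ge2/((1+b)(1+\rho^m))$. This exceeds 1 for large $m$, so $r>0$. The bounds (7) follow from Eqs. (3), (4) and (5).

For the upper bound in (6), combine Eq. (5) with the bound $(1+ab)^{-u}$ from Section 6. This gives

$$r\le\ln\frac{1+a}{1+ab}\le\ln\frac2{1+b}\le\frac\beta2.$$

For the lower bound, Theorem 6 gives $r\ge\beta\delta$. By Pinsker's inequality,

$$2\big(\tfrac12-\delta\big)^2\le\ln2-h(\delta)=\ln\frac2{1+a}\le\frac\epsilon2,$$

and so $\delta\ge(1-\sqrt\epsilon)/2$. □

The case $\beta=\epsilon$ describes the region of all priors. Its price has exponent $(1-o(1))\,\epsilon/2$ as $\epsilon\to0$, and $e^{-\epsilon}-\Theta(e^{-3\epsilon/2})$ as $\epsilon\to\infty$.

For comparison, a mechanism that reports nothing has utility $\max_x\pi_x$. Since $\mathcal U^*(\pi)\le2^uw\max_x\pi_x$, its ratio is at most $2^uw\le e^{\epsilon u/2}$. At high privacy, therefore, the worst-case exponent of the best mechanism agrees to first order with that of reporting nothing.

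## 8 Case-study

We evaluate the bounds for $u=1500$ records and $\epsilon=\beta=\ln100$. The parity blocks of Proposition 2 then have size 15.

| Quantity | Probability of guessing the database |
|---|---|
| Optimum for every regular prior [1] | $\approx3.3\cdot10^{-7}$ |
| Achievable for a smooth prior, Eq. (4) | $\ge0.059$ |
| Upper bound for smooth priors, Eq. (3) | $\le0.241$ |
| Upper bound from Bayes' rule | $\le0.861$ |

The price of the region of all priors thus lies between $1.7\cdot10^5$ and $7.4\cdot10^5$, and $T$ attains it. The same numbers matter when the guesser is an adversary. Applying the bound for regular priors to a prior that is only smooth can understate the leakage here by more than 17 bits.

## 9 Conclusion and future work

For binary databases and the binary gain, the mechanism of [1] has the best worst-case ratio on every symmetric region. Up to envelopes, the regular priors form the largest symmetric region with a robust optimal mechanism. No region $\Pi_\beta$ with fixed $\beta>0$ admits a guarantee better than exponential in $u$, and a moderate number of additional mechanisms does not change this.

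We have not found the exact value of $r$ for fixed $\epsilon$ and $\beta$, nor the best constants in (7). Example 1 shows that Theorem 2 fails for larger alphabets, and we do not know the best robust mechanism there. It would also be interesting to determine which gain functions satisfy Theorem 2.
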